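\documentclass[11pt]{article}
\usepackage{fullpage,times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Berr}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\fork}{\mathsf{fork}}
\newcommand{\vault}{\mathsf{vault}}
\newcommand{\wait}{\mathsf{wait}}

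\title{\bf Batch Reinforcement Learning Is Exponentially Hard\\ Even with Double Sampling and Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the running time of batch Reinforcement Learning (RL) when the optimal $Q$-function is linear in $d$ known features and the data satisfy concentrability. If every next state is sampled twice, Bellman residual minimization learns a near-optimal policy from polynomially many samples. We show that this guarantee has no efficient counterpart. (1) Learning Parity with Noise (LPN) in dimension $d-1$ reduces to the problem. This holds with two actions, constant accuracy, and complete episodes of the uniformly random policy, and also when every next state is sampled any prescribed polynomial number of times. (2) Unconditionally, statistical query algorithms need $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$. In that model, exhaustive search is optimal up to a logarithmic factor in the exponent. (3) Once the number of draws exceeds a polynomial in the horizon, the concentrability and the inverse accuracy, one linear program learns a near-optimal policy from episodes. Thus two draws remove the statistical obstacle to batch RL without Bellman completeness, while polynomially many are needed to remove the computational one.
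\end{abstract}

\section{Introduction}

In supervised learning, a well-specified linear model is easy in two senses. Empirical risk minimization needs few samples, and it is a convex problem. Much of batch RL theory tries to recover these properties when the object to be learned is an optimal value function.

Under Bellman completeness both are available, because Fitted Q-Iteration (FQI) reduces the problem to least squares \citep{munos08,chen19}. Completeness is a strong requirement, and it can be destroyed by adding features. One would like to assume only that the data cover all policies (concentrability) and that the class contains $Q^\star$ (realizability). With one sample of each next state, these two assumptions are statistically insufficient \citep{foster22}.

The classical remedy is double sampling \citep{baird95,sutton18}. Two independent next states give an unbiased estimate of the squared Bellman error. Duan, Jin and Li \citep{duan21} showed that batch RL then behaves statistically like supervised learning: the excess risk of the empirical minimizer is bounded by Rademacher complexities, without completeness. However, their objective contains a maximum over actions, so it is nonconvex even for linear classes. Nonconvexity of one objective does not rule out a better algorithm, since the learner may use any loss and output any policy. We therefore ask: with full coverage, linear $Q^\star$ and double sampling, can a good policy be found efficiently?

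We answer in the negative, with a lower bound that nearly matches exhaustive search. Let $k$ be the number of draws of each next state, $H$ the horizon, $C$ the concentrability coefficient and $\eps$ the target accuracy. Our results are as follows.
\begin{itemize}
\item For every $k$, an algorithm with running time $T$ in dimension $d$ yields an algorithm for LPN in dimension $d-1$ with running time $T\cdot\poly(d,k)$. Ordinary polynomial hardness of LPN therefore excludes polynomial time. Running time $2^{o(d/\log d)}$ would improve on the best known LPN algorithm.
\item Without any hardness assumption, statistical query algorithms have complexity $2^{\Omega(d)}$.
\item Both bounds hold for $H=3$, $C=12$ and inverse polynomial $\eps$. They also hold for constant $\eps$, polynomial $H$ and $C$, and complete episodes of the uniformly random policy. In the second case every state in the data is reachable.
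\item With $k=\tilde O(H^2/\eps^2)$, a linear program estimates the optimal value. With $k=\tilde O(C^2H^4/\eps^2)$, it finds an $\eps$-optimal policy from episodes.
\end{itemize}
The lower bounds are the main contribution. The last item adapts approximate linear programming, and we include it to locate where the hardness ends.

\subsection{Related Work}

\paragraph{Batch RL}
Duan et al.\ \citep{duan21} proved that, with single samples, minimizing the Bellman error can require a number of samples polynomial in the number of states. Foster et al.\ \citep{foster22} proved this for policy learning under realizability and concentrability, confirming a conjecture of \citep{chen19}. Lower bounds for episodes appear in \citep{jia24,liu26}. These results are statistical and concern single samples. Polynomial sample complexity returns under a stronger coverage condition \citep{xie21}, or from episodes when the $Q$-function of \emph{every} policy is linear \citep{tkachuk24}. For the latter setting, Zheng \citep{zheng26} recently gave a polynomial-time algorithm.

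\paragraph{Computational hardness in RL}
The closest results are those of Kane et al.\ \citep{kane22,kane23}, who proved NP-hardness and conditional exponential lower bounds for interactive RL with linear optimal values. Their MDPs are deterministic and have superpolynomially many reachable states, so no data distribution has polynomial concentrability. Golowich, Moitra and Rohatgi \citep{golowich24} used LPN to separate exploration from regression in block MDPs. In these works the learner must find the relevant states, whereas our learner is handed data that cover all of them. We know of no earlier exponential running-time lower bound for the double sampling regime.

\paragraph{Techniques}
We use several known ideas. Hiding a random partition in a large state space comes from \citep{duan21,foster22}. Exploiting the rarity of long runs of one action comes from \citep{jia24}, and making the last step nearly uninformative from \citep{weisz21}. Correlations of parities with halfspaces and rectifiers were used in \citep{kalai08,goel19}. That LPN can encrypt bits of its own secret was shown in \citep{applebaum09}. Moment matching is standard in functional estimation \citep{wu19}. Our new step combines the last two ideas so that the Bellman equation and concentrability both hold exactly, while the data can be produced without the secret. The linear program goes back to \citep{schweitzer85,defarias04}.

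\subsection{Notation}
We write $[K]=\{1,\dots,K\}$, $t_+=\max\{t,0\}$ and $\|g\|_\mu^2=\E_\mu g^2$. Total variation distance is $\TV$, the $N$-fold product of a distribution $K$ is $K^{\otimes N}$, and $\delta_x$ is a point mass. For $b\in\{\pm1\}^m$ and $x\in\{0,1\}^m$, let $b^x=\prod_i b_i^{x_i}$. The symbol $\tilde O$ hides logarithmic factors.

\section{Preliminaries}

An episodic Markov decision process (MDP) has finite state spaces $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$, a finite action set $\cA$, transition kernels $\P_h$, and deterministic rewards $r_h(s,a)\in[-1,1]$.\footnote{Signed rewards shorten the formulas. The map $r\mapsto(1+r)/2$ puts them in $[0,1]$, halves all optimality gaps, and changes $Q^\star_h$ by a known affine map.} The values $V_h^\pi$ and $Q_h^\pi$ are the expected sums of rewards from step $h$ on under policy $\pi$. An optimal deterministic policy $\pi^\star$ has values $V_h^\star,Q_h^\star$. For $f=(f_1,\dots,f_H)$, with $f_{H+1}=0$, put
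\[
V_{f_h}(s)=\max_a f_h(s,a),\qquad (\cT_h f_{h+1})(s,a)=r_h(s,a)+\E\big[V_{f_{h+1}}(s')\mid s,a\big],
\]
and let $\pi_f$ be greedy with respect to $f$. Then $Q^\star$ is the unique solution of $f_h=\cT_hf_{h+1}$ for all $h$. The \emph{optimality gap} of $\pi$ is $V_1^\star(s_1)-V_1^\pi(s_1)$.

\subsection{Noisy parities and statistical queries}

\begin{definition}[LPN]
An LPN sample with secret $b\in\{\pm1\}^m$ is a pair $(x,\ell)$, where $x$ is uniform on $\{0,1\}^m$, and $\ell=b^x$ with probability $3/4$ and $\ell=-b^x$ otherwise. An algorithm \emph{solves LPN in dimension $m$} if, for every $b$, it recovers $b$ from independent samples with probability at least $2/3$.
\end{definition}

It is a standard conjecture that LPN cannot be solved in polynomial time. The best known running time is $2^{O(m/\log m)}$ \citep{bkw03}.

\begin{definition}[Statistical queries \citep{kearns98}]
A statistical query (SQ) algorithm with tolerance $\varrho$ accesses a distribution only by adaptively submitting functions $g$ with values in $[-1,1]$. Each answer is an arbitrary number within $\varrho$ of $\E g$. The algorithm's computation is unrestricted.
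\end{definition}

\section{Batch RL with Linear Value Function Approximation}

In the \emph{$k$-sampling regime}, the dataset consists of $n$ i.i.d.\ \emph{records}. A record contains, for each $h\in[H]$, one tuple
\[
(s_h,a_h,r_h,s'_{h,1},\dots,s'_{h,k}).
\]
Here $(s_h,a_h)$ has law $\mu_h$, and the $k$ next states are drawn independently from $\P_h(\cdot\mid s_h,a_h)$. Double sampling is the case $k=2$. We consider two data models.
\begin{itemize}
\item \emph{Independent tuples.} The $H$ tuples of a record are independent.
\item \emph{Episodes.} Actions come from a Markov behavior policy, and $s_{h+1}=s'_{h,1}$.
\end{itemize}
Episodes are at least as informative, because $H$ episodes supply one record of independent tuples.

\begin{assumption}[Concentrability]\label{as:C}
For every policy $\pi$ and step $h$, the law $P_h^\pi$ of $(s_h,a_h)$ under $\pi$ satisfies $P_h^\pi(s,a)\le C\mu_h(s,a)$ for all $(s,a)$.
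\end{assumption}

\begin{assumption}[Linear realizability]\label{as:lin}
There are known features $\phi_h(s,a)\in\R^d$ with $\|\phi_h(s,a)\|_1\le1$, and unknown $\theta_h^\star\in[-1,1]^d$, such that $Q_h^\star=\phi_h^\top\theta_h^\star$ for all $h$.
\end{assumption}

Let $\cF$ be the class of all $f$ with $f_h=\phi_h^\top\theta_h$ and $\theta_h\in[-1,1]^d$. An algorithm reads the dataset, may evaluate the features, and outputs a policy in any form. Its running time includes reading the data and drawing one action of this policy at $s_1$.

The \emph{Bellman error} of $f$ is $\Berr(f)=\frac1H\sum_h\|f_h-\cT_hf_{h+1}\|_{\mu_h}^2$. It controls the optimality gap through the following lemma, which does not require $f$ to be linear.

\begin{lemma}[{\citep[Lemma 3.2]{duan21}, after \citep{xie20}}]\label{lem:surrogate}
Under Assumption~\ref{as:C}, the optimality gap of $\pi_f$ is at most $2H\sqrt{C\,\Berr(f)}$.
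\end{lemma}

\section{Results for the Double Sampling Regime}

\subsection{Exhaustive search}

The estimator of \citep{duan21} minimizes the empirical mean of
\begin{equation}\label{eq:DS}
\frac1H\sum_{h=1}^H\Big[\big(f_h(s_h,a_h)-r_h-V_{f_{h+1}}(s'_{h,1})\big)^2-\tfrac12\big(V_{f_{h+1}}(s'_{h,1})-V_{f_{h+1}}(s'_{h,2})\big)^2\Big],
\end{equation}
whose expectation is $\Berr(f)$. As a benchmark, we state their guarantee for linear classes together with a running time.

\begin{proposition}[Exhaustive search]\label{prop:erm}
Let $k\ge2$ and $\eps\le1$, and let Assumptions~\ref{as:C} and~\ref{as:lin} hold. With $n=\tilde O(dC^2H^4/\eps^4)$ records, minimizing \eqref{eq:DS} over a grid gives optimality gap at most $\eps$ with probability at least $1-\delta$. The running time is $(2CH/\eps)^{O(d)}\poly(n,k,|\cA|)$.
\end{proposition}

When $C$, $H$ and $1/\eps$ are polynomial in $d$, this uses polynomially many samples and time $2^{O(d\log d)}$. It can also be run as an SQ algorithm with $2^{O(d\log d)}$ queries of inverse polynomial tolerance.

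\subsection{Lower bound}

Our main theorem concerns the exponential dependence on $d$. It applies to double sampling and to every larger $k$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $m\ge30$, $k\ge1$ and $d=m+1$. In each of the following two settings there is a family of $k$-sampling problems that satisfy Assumptions~\ref{as:C} and~\ref{as:lin}. Its members have two actions and share their state spaces and a feature map computable in time $\poly(m,k)$.
\begin{enumerate}
\item[(a)] The data are independent tuples, $H=3$, $C=12$ and $\eps=2^{-18}/(km^4)$.
\item[(b)] The data are episodes of the uniformly random policy, the reward function is known, $H=O(km^7)$, $C=O(km^9)$ and $\eps=1/64$.
\end{enumerate}
Call an algorithm \emph{successful} if its expected optimality gap is at most $\eps$ on every member of the family. In both settings:
\begin{enumerate}
\item A successful algorithm with running time $T$ yields an algorithm that solves LPN in dimension $m$ in time $T\cdot\poly(m,k)$.
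\item No SQ algorithm that makes at most $2^{m/6}$ queries of tolerance $2^{-m/6}$ to the law of a record is successful.
\end{enumerate}
Both conclusions also hold for estimating $V_1^\star(s_1)$ to within $\eps$ with probability $3/4$.
\end{theorem}

Take $k=2$. All parameters are then polynomial in $d$, so these problems have polynomial sample complexity by Proposition~\ref{prop:erm}. They have no polynomial-time algorithm unless LPN does. If the algorithm of \citep{bkw03} is optimal up to constants in the exponent, they need time $2^{\Omega(d/\log d)}$.

The theorem places no restriction on the output, which need not be greedy for a linear function. By Lemma~\ref{lem:surrogate}, it also applies to finding \emph{any} efficiently evaluable $f$ with $\E\,\Berr(f)\le\eps^2/(4CH^2)$, although $\cF$ contains a function with zero Bellman error.

Setting (a) puts data on unreachable states. Assumption~\ref{as:C} allows this, and \citep{foster22} call it over-coverage. Setting (b) shows that over-coverage is not the cause of the hardness.

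\subsection{The reduction}

Theorem~\ref{thm:main} follows from the next proposition. It says that the dataset can be manufactured from LPN samples, while the best first action reveals a bit of the secret.

\begin{proposition}[Simulation]\label{prop:sim}
In each setting of Theorem~\ref{thm:main} there are MDPs $\cM_{b,\omega}$, indexed by $b\in\{\pm1\}^m$ and a random parameter $\omega$, and a known number $\Delta\ge4\eps$, with the following properties.
\begin{enumerate}
\item With probability at least $1-2^{-m}$, $\omega$ belongs to a set of \emph{regular} values. For regular $\omega$ and every $b$, Assumptions~\ref{as:C} and~\ref{as:lin} hold with $\theta_h^\star=(1,b)$, and
\[
Q_1^\star(s_1,+1)=\Delta b_1,\qquad Q_1^\star(s_1,-1)=0.
\]
\item A randomized $\poly(m,k)$-time sampler turns $m$ LPN samples into one record. Let $P_b$ be the law of its output when the secret is $b$, and let $P_{b,\omega}$ be the law of a record from $\cM_{b,\omega}$. For all $b$ and $n$,
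\[
\TV\big(\E_\omega P_{b,\omega}^{\otimes n},\,P_b^{\otimes n}\big)\le n^22^{-3m}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lb}. It has three steps.

\paragraph{Encrypting the Bellman equation}
Take many states with the same features and with value proportional to $b_1$. Each occasionally pays a sign $\sigma$. Half of them are \emph{honest} and have $\sigma=b_1$. The others have $\sigma=-b_1$, so the payments look like fair coins. A dishonest state must make up the discrepancy $b_1-\sigma$ through its next states, and this compensation is what double sampling detects. We route it through two-action states, called \emph{forks}, whose optimal value involves the absolute value of a linear function of $b$. This absolute value correlates with a parity. The compensation can therefore be written as a mixture of an LPN encryption of $\sigma$ and an LPN encryption of $-b_1$, and both can be sampled without knowing $b$.

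\paragraph{Obtaining coverage}
When $\sigma=b_1$, the two encryptions cancel exactly. An honest state may then enter forks with any probability $p$, including zero. We give most honest states $p=0$, and choose $p$ for the rest so that its first $m$ moments agree with those of the dishonest states. The data are essentially unchanged. But there is now a large, well-covered set of states whose value comes entirely from actual payments.

\paragraph{Passing to episodes}
In episodes the forks themselves are visited, and their values must not reveal $b$. We let forks lead back to states of the first kind, now carrying arbitrary bits of the same secret. Every policy leaves this system at a fixed geometric rate. The behavior policy enters it at a geometric random time, which gives coverage. It stays only briefly, which keeps the two kinds of states indistinguishable.

\section{Results for the Many-Sample Regime}

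With enough draws, each Bellman backup can be estimated separately. Put $\eta=\sqrt{2\log(2nH/\delta)/k}$. Let $\cF_\eta$ be the set of $f\in\cF$ such that every tuple in the dataset satisfies
\begin{equation}\label{eq:LP}
f_h(s_h,a_h)\ \ge\ r_h+\frac1k\sum_{l=1}^kV_{f_{h+1}}(s'_{h,l})-\eta .
\end{equation}
With one auxiliary variable for each maximum, these are polynomially many linear constraints.

\begin{theorem}[Linear programming]\label{thm:LP}
Let Assumptions~\ref{as:C} and~\ref{as:lin} hold, and put $\zeta=c\sqrt{(d\log(2n)+\log(2H/\delta))/n}$ for a suitable absolute constant $c$. With probability at least $1-\delta$:
\begin{enumerate}
\item $\min_{f\in\cF_\eta}V_{f_1}(s_1)$ is within $H(\eta+C\zeta)$ of $V_1^\star(s_1)$.
\item If the data are episodes and $\hat f$ minimizes the empirical mean of $\sum_hf_h(s_h,a_h)$ over $\cF_\eta$, then the optimality gap of $\pi_{\hat f}$ is at most $8CH^2(\eta+C\zeta)$.
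\end{enumerate}
\end{theorem}

At constant accuracy, $\tilde O(H^2)$ draws thus suffice to estimate the optimal value in polynomial time. In Theorem~\ref{thm:main}(b) we may take $k$ to be any fixed power of $m$. Hence, for every fixed $c'>0$, $H^{1-c'}$ draws do not suffice unless LPN can be solved in polynomial time.

\section{Examples}

We spell out what Theorem~\ref{thm:main} means for common approaches, taking $k=2$.

\paragraph{Reductions to regression.}
Weighted least squares over $\cF$ can be solved to any required precision in polynomial time. If LPN is hard, no polynomial-time method built from such regressions attains the guarantee of Proposition~\ref{prop:erm}, however it chooses targets and weights. So completeness has a computational role in FQI that double sampling cannot take over.

\paragraph{Gradient methods.}
Suppose a method sees the data only through averages of gradients with coordinates in $[-1,1]$, and remains successful when each average is perturbed by up to $2^{-m/6}$. It is then an SQ algorithm, so its number of parameters times its number of steps exceeds $2^{m/6}$. This holds for any model and any loss, including a neural network trained on \eqref{eq:DS}.

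\paragraph{Policy evaluation.}
With a single action, $\Berr$ is a convex quadratic function of $(\theta_1,\dots,\theta_H)$, and double sampling gives unbiased estimates of its coefficients. That problem is easy. The hardness appears as soon as there is a second action.

\section{Conclusion}

Concentrability, linear realizability and double sampling make batch RL statistically easy, but leave it at least as hard as LPN in essentially the same dimension. Efficient algorithms need a further resource, such as completeness, realizability of all policies, or polynomially many draws per state. Two questions remain open. For value estimation, we locate the required number of draws only between $H^{1-o(1)}$ and $\tilde O(H^2)$. We also do not know whether exponential hardness holds for episodes with constant $C$.

\appendix

\section{Proof of Results for Exhaustive Search (Proposition~\ref{prop:erm})}

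Let $\gamma=\eps/(5H\sqrt C)$. Let $\Theta\subset[-1,1]^d$ be a grid of at most $(3/\gamma)^d$ points with covering radius $\gamma$ in the maximum norm. Rounding each $\theta_h^\star$ to $\Theta$ gives a function with Bellman error at most $4\gamma^2$.

The $h$-th bracket in \eqref{eq:DS} lies in $[-2,9]$ and depends only on $(\theta_h,\theta_{h+1})$. Take $n$ of order $\gamma^{-4}\big(d\log(3/\gamma)+\log(2H/\delta)\big)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $H|\Theta|^2$ empirical means are within $\gamma^2$ of their expectations. The minimizer over $\Theta^H$ then has Bellman error at most $6\gamma^2$. By Lemma~\ref{lem:surrogate}, its optimality gap is at most $2H\sqrt{6C}\gamma\le\eps$. Dynamic programming over $h$ finds the minimizer from these $H|\Theta|^2$ means. \qed

\section{Proof of Lower Bound (Theorem~\ref{thm:main})}\label{app:lb}

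Appendix~\ref{app:tools} gives two lemmas. Appendices~\ref{app:warm} and~\ref{app:epi} prove Proposition~\ref{prop:sim} in settings (a) and (b), and Appendix~\ref{app:finish} deduces the theorem. Throughout, $\cA=\{\pm1\}$. All probabilities used by the samplers are rationals of polynomial length. We treat them as sampled exactly; the exponentially small error from using fair coins fits within the slack of our bounds.

\subsection{Forks and tags}\label{app:tools}

A \emph{literal} is a pair $\lambda=(i,\varsigma)\in[m]\times\{\pm1\}$, and its value is $b_\lambda=\varsigma b_i$. Let $U$ be the uniform distribution on triples $y=(u,v,t)$ with $u,v\in\{0,1\}^m$ and $t\in\{0,\dots,2m-1\}$. Define
\[
z_b(y)=\sum_{i:\,b_i=-1}u_i+\sum_{i:\,b_i=1}v_i-t,\qquad \xi_b(y)=\frac{z_b(y)}{2m}\in[-1,1],\qquad \chi_b(y)=(-1)^{z_b(y)}.
\]
Directly from the definition,
\begin{equation}\label{eq:xi}
\xi_b(y)=c(y)+\frac1{4m}\sum_{i=1}^m(v_i-u_i)b_i,\qquad \chi_b(y)=(-1)^{t+\sum_iv_i}\,b^{u\oplus v},
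\end{equation}
where $c(y)=\big(\tfrac12\sum_i(u_i+v_i)-t\big)/(2m)\in[-1,1]$.

Under $U$, for every $b$, the variable $z_b+t$ is $\mathrm{Binomial}(m,1/2)$ and independent of $t$. Hence $\E_U\chi_b=0$, and $\bar\xi:=\E_U|\xi_b|$ is an efficiently computable number that does not depend on $b$. For a literal $\lambda$, a sign $\sigma$ and $q\in[0,1/2]$, define the distribution
\[
G_{\lambda,\sigma,q}(y)=U(y)\Big(1+\frac q2(\sigma-b_\lambda)\chi_b(y)\Big).
\]
Note that $G_{\lambda,\sigma,q}=U$ when $\sigma=b_\lambda$.

\begin{lemma}[Encrypted compensation]\label{lem:fork}
\leavevmode
\begin{enumerate}
\item Under $G_{\lambda,\sigma,q}$, the mean of $|\xi_b|-\bar\xi$ is $q(b_\lambda-\sigma)/(16m^2)$.
\item Given $\lambda,\sigma,q$ and one LPN sample with secret $b$, one can sample from $G_{\lambda,\sigma,q}$ in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By induction, $\sum_{i=0}^w(-1)^ii=\big((-1)^w(2w+1)-1\big)/4$. For $0\le w\le m$, apply this at $w$ and at $2m-1-w$ to get
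\[
\sum_{t=0}^{2m-1}(-1)^{w-t}|w-t|=(-1)^w\big(w-m+\tfrac12\big)-\tfrac12 .
\]
If $w\sim\mathrm{Binomial}(m,1/2)$ and $m\ge2$, then $\E(-1)^w=\E[(-1)^ww]=0$. Therefore $\E_U[\chi_b|z_b|]=-1/(4m)$, that is, $\E_U[\chi_b|\xi_b|]=-1/(8m^2)$. The claim follows.

2. For a sign $e$, let $\mathrm{Enc}(e)$ be the distribution $U\cdot(1+e\chi_b/2)$. Then
\[
G_{\lambda,\sigma,q}=(1-2q)\,U+q\,\mathrm{Enc}(\sigma)+q\,\mathrm{Enc}(-b_\lambda).
\]
Let $(x,\ell)$ be the LPN sample. For $e=\sigma$, put $(x',\ell')=(x,\sigma\ell)$. For $e=-b_\lambda$ with $\lambda=(i,\varsigma)$, let $x'$ be $x$ with bit $i$ flipped, and put $\ell'=-\varsigma\ell$. In both cases $x'$ is uniform and $\E[\ell'\mid x']=e\,b^{x'}/2$. Draw $v$ uniformly, set $u=x'\oplus v$, and draw $t$ uniformly subject to $(-1)^{t+\sum_iv_i}=\ell'$. By \eqref{eq:xi}, the law of $(u,v,t)$ is $\mathrm{Enc}(e)$.
\end{proof}

\begin{lemma}[Hiding an atom at zero]\label{lem:moment}
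Let $N\ge1$ be an integer, $p_{\max}=1/(32N)$ and $p_{\min}=p_{\max}/(16m^2)$. There are efficiently computable, finitely supported distributions $\nu_0$ on $\{0\}\cup[p_{\min},p_{\max}]$ and $\nu_1$ on $[p_{\min},p_{\max}]$, with $\nu_0(\{0\})\ge3/4$, such that the following holds. If $K_p=K_0+pD$ is a probability distribution for all $p\in[0,p_{\max}]$, and $\|D\|_1\le2$, then
\[
\TV\big(\E_{p\sim\nu_0}K_p^{\otimes N},\ \E_{p\sim\nu_1}K_p^{\otimes N}\big)\le2^{-4m}.
\]
\end{lemma}

\begin{proof}
Lagrange interpolation at the nodes $0,1,4,\dots,m^2$ gives rational weights $w_i$ such that $F(1/16)=\sum_{i=0}^mw_iF(i^2)$ for all polynomials $F$ of degree at most $m$. For $i\ge1$,
\[
|w_i|\le\frac{1}{16i^2}\prod_{l\in[m]\setminus\{i\}}\frac{l^2}{|i^2-l^2|}=\frac1{16i^2}\cdot\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le\frac1{8i^2}.
\]
So $\sum_{i\ge1}|w_i|\le1/4$, and $w_0>0$ because $\sum_iw_i=1$. The measures
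\[
\sum_{i\ge0}(w_i)_+\delta_{i^2}\qquad\text{and}\qquad\delta_{1/16}+\sum_{i\ge1}(-w_i)_+\delta_{i^2}
\]
have the same moments of orders $0,\dots,m$, and their common mass is at least one. Normalize them and multiply all nodes by $p_{\max}/m^2$. This gives $\nu_0$ and $\nu_1$ with the stated supports and with $\nu_0(\{0\})\ge3/4$.

Expand $K_p^{\otimes N}=\sum_rp^rD_r$, where $\|D_r\|_1\le\binom Nr2^r\le(2N)^r$. The terms with $r\le m$ have the same mean under $\nu_0$ and $\nu_1$. The remaining terms contribute at most $\sum_{r>m}(2Np_{\max})^r\le16^{-m}$ in $\ell_1$ norm.
\end{proof}

\paragraph{Tags.}
Both constructions use \emph{tags} $\tau\in[R]$, where $R=2^{4m}(2kH)^2$. The parameter $\omega$ assigns an independent \emph{type} to each tag. With probability $1/2$ the tag is \emph{honest} and has a rate $p\sim\nu_0$. Otherwise it is \emph{dishonest} and has a rate $p\sim\nu_1$. A tag with $p=0$ is called \emph{sealed}; it is necessarily honest.

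Call $\omega$ \emph{regular} if at least $R/3$ tags are sealed. Each tag is sealed with probability at least $3/8$. By Hoeffding's inequality, $\omega$ is irregular with probability at most $e^{-2R/24^2}\le2^{-m}$.

We compare the true data, averaged over $\omega$, with two other processes.
\begin{itemize}
\item In the \emph{lazy process}, each time a uniform tag is drawn it receives a new independent type. This can be coupled with the true data so that they agree unless some tag is drawn twice. Its records are i.i.d.
\item The \emph{shadow process} is the lazy process in which honest tags also draw their rate from $\nu_1$.
\end{itemize}

\subsection{Warm-up with $H=3$}\label{app:warm}

Use Lemma~\ref{lem:moment} with $N=k$. Put $\Lambda=p_{\min}/(32m^2)=2^{-14}/(km^4)$ and $\lambda=(1,+1)$.

\paragraph{Hard instance construction.}
Step 2 contains the tags and an absorbing state $\bot$. Step 3 contains $\bot$ and the states $\pay(\sigma)$ and $\fork(y)$. The only nonzero rewards are
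\[
r_3(\pay(\sigma),a)=\sigma/4,\qquad r_3(\fork(y),a)=\big(a\,\xi_b(y)-\bar\xi\big)/4.
\]
From $s_1$, action $-1$ leads to $\bot$, and action $+1$ leads to a uniformly random sealed tag (or to $\bot$ if there is none). At a tag with rate $p$, let $\sigma=b_1$ if the tag is honest and $\sigma=-b_1$ otherwise. Under both actions, the next state is
\begin{itemize}
\item $\pay(\sigma)$, with probability $\Lambda$;
\item $\fork(y)$ with $y\sim G_{\lambda,\sigma,q}$ and $q=16m^2\Lambda/p$, with probability $p$;
\item $\bot$, otherwise.
\end{itemize}
If $p>0$, then $p\ge p_{\min}$ and so $q\le1/2$.

The data distributions choose actions uniformly. The state under $\mu_2$ is $\bot$ or a uniform tag, with probability $1/2$ each. The state under $\mu_3$ is uniform on $\{\bot,\pay(1),\pay(-1)\}$.

\paragraph{Realizability.}
A fork has optimal value $(|\xi_b|-\bar\xi)/4$. By Lemma~\ref{lem:fork}, every tag has value
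\[
\Lambda\sigma/4+\Lambda(b_1-\sigma)/4=\Lambda b_1/4.
\]
This includes sealed tags, where $\sigma=b_1$. So the values at $s_1$ are as claimed, with $\Delta=\Lambda/4=4\eps$. By \eqref{eq:xi}, every $Q_h^\star(s,a)$ is an affine function of $b$. Its coefficients do not depend on $b$ or $\omega$ and have $\ell_1$ norm at most one. We take them as $\phi_h(s,a)$.

\paragraph{Concentrability.}
No policy reaches a fork. For regular $\omega$, any policy reaches a given tag with probability at most $3/R$, while $\mu_2(\tau,a)=1/(4R)$. Every other reachable state-action pair has data probability at least $1/6$. Hence $C=12$ is valid.

\paragraph{Simulation.}
Generate each next state of $(s_1,+1)$ by drawing uniform tags until a sealed one appears. In the lazy process, the number of draws this takes is geometric with second moment at most $16$. The total number of tag draws in $n$ records is independent of the tag values and has second moment at most $(5nk)^2$. So a tag is repeated with probability at most $25n^2k^2/(2R)\le n^22^{-4m}$.

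In the lazy process, the next states of $(s_1,+1)$ are independent uniform tags, and the sampler generates them as such. The tuples at step 3 do not depend on $b$. At step 2, an honest tag has $G_{\lambda,\sigma,q}=U$, so its kernel has the form $K_0+pD$ with $\|D\|_1=2$. By Lemma~\ref{lem:moment}, using the shadow process at step 2 changes the law of a record by at most $2^{-4m}$.

In the shadow process, $\sigma$ is a uniform sign and $p\sim\nu_1$ is independent of it, whatever $b$ is. Given $(\sigma,p)$, the secret enters only through $G_{\lambda,\sigma,q}$, which Lemma~\ref{lem:fork} samples using one LPN sample per fork. The sampler outputs an arbitrary record if it needs more than $m$ forks. This has probability at most $(Np_{\max})^m\le2^{-4m}$. The total error is at most $(n^2+2n)2^{-4m}\le n^22^{-3m}$. This proves Proposition~\ref{prop:sim} in setting (a). \qed

\subsection{Episodes of the uniformly random policy}\label{app:epi}

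Put $W=4m$, and use Lemma~\ref{lem:moment} with $N=kW$. Set
\[
J=11m,\qquad \kappa=\frac1{2J},\qquad \Lambda=\frac{\kappa\,p_{\min}}{32m^2},\qquad H=\frac{3m}\Lambda+2W+4 .
\]
Then $1/\Lambda$ is an integer of order $km^6$, and $H=O(km^7)$. For each \emph{level} $j\in\{0,\dots,J\}$, let
\[
A_j=\tfrac18(1-\kappa)^{-j}\in\big[\tfrac18,\tfrac14\big].
\]
Let $\beta$ be the probability distribution on levels with $\beta_j\propto(2/3)^j$.

\paragraph{Hard instance construction.}
Steps $2,\dots,H-1$ contain the states $\bot$, $\pay(j,\sigma)$, $\wait(j,\lambda)$, $\vault(j,\lambda,\tau)$ and $\fork(j,y)$. Step $H$ contains only $\bot$ and the states $\pay(j,\sigma)$. A \emph{fresh vault} $(j,\lambda)$ means $\vault(j,\lambda,\tau)$ with a newly drawn uniform tag $\tau$. Rewards are zero unless stated. When no action is named, a rule applies to both actions.
\begin{enumerate}
\item From $s_1$, action $-1$ leads to $\bot$. Action $+1$ leads to $\wait(j,\lambda)$, where $j\sim\beta$. Independently, $\lambda$ equals $(1,+1)$ with probability $1/2$ and is a uniform literal otherwise.
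\item The state $\bot$ is absorbing. The state $\pay(j,\sigma)$ gives reward $\sigma A_j$ and moves to $\bot$.
\item The state $\wait(j,\lambda)$ moves to a fresh vault $(j,\lambda)$ with probability $\Lambda$, and otherwise stays.
\item At $\fork(j,y)$ with $y=(u,v,t)$, action $a$ gives reward $A_j(a\,c(y)-\bar\xi)$. It leads to a fresh vault $(j,\lambda)$ with $\lambda=(i,\varsigma)$, where $i$ is uniform and $\E[\varsigma\mid i]=a(v_i-u_i)/4$.
\item At $\vault(j,\lambda,\tau)$, action $-1$ (\emph{quit}) gives reward $-1$ and leads to $\bot$. For action $+1$ (\emph{continue}), let $p$ be the rate of $\tau$. Let $\sigma=b_\lambda$ if $\tau$ is honest and $\sigma=-b_\lambda$ otherwise. At level $J$, every tag is treated as sealed. The next state is
\[
\begin{cases}
\pay(j,\sigma)&\text{with probability }\Lambda,\\
\text{a fresh vault }(j+1,\lambda)&\text{with probability }(1-\kappa)p,\\
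\fork(j+1,y),\ y\sim G_{\lambda,\sigma,q}&\text{with probability }\kappa p,\\
\text{the same state}&\text{with probability }1-\Lambda-p.
\end{cases}
\]
Here $q=16m^2\Lambda(1-\kappa)/(\kappa p)$, which is at most $1/2$ whenever $p>0$.
\item At step $H-1$ the transitions change as follows, and the rewards stay the same. The state $\wait(j,\lambda)$ moves to $\pay(j,b_\lambda)$, and so does $\vault(j,\lambda,\tau)$ under action $+1$. A fork of level $j$ draws $\lambda$ as in rule 4 and moves to $\pay(j,b_\lambda)$.
\end{enumerate}
The reward function depends on neither $b$ nor $\omega$.

\begin{lemma}[Realizability]\label{lem:real}
For every $b$ and $\omega$, at every step where the state exists, $Q^\star(\bot,a)=0$ and
\begin{align*}
Q^\star(\pay(j,\sigma),a)&=\sigma A_j,& Q^\star(\fork(j,y),a)&=A_j\big(a\,\xi_b(y)-\bar\xi\big),\\
Q^\star(\wait(j,\lambda),a)&=b_\lambda A_j,& Q^\star(\vault(j,\lambda,\tau),a)&=\begin{cases}b_\lambda A_j&a=+1,\\-1&a=-1.\end{cases}
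\end{align*}
Moreover, $Q_1^\star(s_1,-1)=0$ and $Q_1^\star(s_1,+1)=\Delta b_1$, where $\Delta=\frac12\sum_j\beta_jA_j\ge\frac1{16}$.
\end{lemma}

\begin{proof}
We use backward induction. The formulas give $V^\star=b_\lambda A_j$ at waiting states and vaults, and $V^\star=A_j(|\xi_b|-\bar\xi)$ at forks. The Bellman equation is immediate at $\bot$, at paying states, at waiting states and for quitting. At a fork it is the first identity in \eqref{eq:xi}. Rule 6 is consistent with the formulas, because $\pay(j,b_\lambda)$ has value $b_\lambda A_j$.

Consider continuing at a vault before step $H-1$. By Lemma~\ref{lem:fork} and the identity $(1-\kappa)A_{j+1}=A_j$, the forks contribute
\[
\kappa p\,A_{j+1}\frac{q(b_\lambda-\sigma)}{16m^2}=\Lambda A_j(b_\lambda-\sigma).
\]
The right side is also correct when $p=0$, since then $\sigma=b_\lambda$. The expected next value is therefore
\[
\Lambda\sigma A_j+p\,b_\lambda A_j+\Lambda A_j(b_\lambda-\sigma)+(1-\Lambda-p)\,b_\lambda A_j=b_\lambda A_j .
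\]
Finally, the literal drawn at $s_1$ has $\E b_\lambda=b_1/2$.
\end{proof}

As in the warm-up, each $Q_h^\star(s,a)$ is affine in $b$, with known coefficients of $\ell_1$ norm at most one. So Assumption~\ref{as:lin} holds with $\theta_h^\star=(1,b)$.

\begin{lemma}[Concentrability]\label{lem:conc}
For regular $\omega$, the uniformly random policy satisfies Assumption~\ref{as:C} with $C=256\,mH(J+1)=O(km^9)$.
\end{lemma}

\begin{proof}
Fix a policy $\pi$. Let $e(h,j)$ be the probability under $\pi$ that the state at step $h$ is a vault of level $j$ whose tag has just been drawn. Put $\alpha_j=\sum_he(h,j)(1-\Lambda)^{-h}$. A new tag is uniform, and a vault is kept with probability at most $1-\Lambda$ per step. Hence
\begin{equation}\label{eq:upper}
\P_\pi\big[s_h=\vault(j,\lambda,\tau)\big]\le\frac1R\sum_{h'\le h}e(h',j)(1-\Lambda)^{h-h'}\le\frac{\alpha_j(1-\Lambda)^h}R .
\end{equation}

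We now bound $\alpha_j$. An entry from a waiting state into level $j$ at step $h$ has probability at most $\beta_j\Lambda(1-\Lambda)^{h-3}$. Such entries contribute at most $2H\Lambda\beta_j$ to $\alpha_j$.

Every other entry into level $j$ follows an entry into level $j-1$ whose tag has a rate $p>0$. By regularity, a new tag has $p>0$ with probability at most $2/3$. Given $p$, the probability of staying $t$ times and then moving up is at most $(1-\Lambda-p)^tp$. The next entry then occurs $t+1$ or $t+2$ steps after the previous one. Since
\[
\sum_{t\ge0}(1-\Lambda-p)^t\,p\,(1-\Lambda)^{-t-2}=\frac1{1-\Lambda},
\]
we obtain $\alpha_j\le2H\Lambda\beta_j+\frac23(1-\Lambda)^{-1}\alpha_{j-1}$, with $\alpha_{-1}=0$. Using $\beta_j=\frac23\beta_{j-1}$ and $(1-\Lambda)^{-J}\le2$, we get
\begin{equation}\label{eq:alpha}
\alpha_j\le4H\Lambda(J+1)\beta_j .
\end{equation}

Vaults can be reached only at steps $3\le h\le H-1$. At any such step, the uniformly random policy enters $\vault(j,\lambda,\tau)$ directly from a waiting state with probability at least
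\[
\frac12\cdot\frac{\beta_j}{4m}\cdot\Lambda(1-\Lambda)^{h-3}\cdot\frac1R .
\]
With \eqref{eq:upper} and \eqref{eq:alpha}, the ratio of the state probabilities under $\pi$ and under the uniformly random policy is at most $C_0=32mH(J+1)$ at every vault.

At waiting states the ratio is at most $2$, because only the first action matters. It is at most $2$ at $\bot$, which has data probability at least $1/2$ from step 2 on. Passing from states to state-action pairs costs a factor of $2$. The ratio at a state is at most the largest ratio at a state-action pair that can lead to it. Forks are entered only from vaults, so their ratio is at most $2C_0$. Paying states are entered only from waiting states, vaults and forks, so their ratio is at most $4C_0$. All state-action ratios are therefore at most $8C_0$.
\end{proof}

\begin{lemma}[Simulation of episodes]\label{lem:simepi}
Part 2 of Proposition~\ref{prop:sim} holds for this construction.
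\end{lemma}

\begin{proof}
\emph{From the true data to the lazy process.} A record draws at most $kH$ tags. So a tag is repeated in $n$ records with probability at most $(nkH)^2/R\le n^22^{-4m}$.

\emph{From the lazy process to the shadow process.} The behavior policy quits with probability $1/2$ at each step spent in a vault. So an episode contains more than $W$ continue actions with probability at most $2^{-W}=2^{-4m}$. Until that happens, it enters at most $W+1$ fresh vaults, and it uses at most $N=kW$ draws from the continue kernel of each.

We may generate these $N$ draws when the vault is entered, since its type affects the record only through them. At level $J$ the type is irrelevant. Below level $J$, dishonest tags behave identically in the two processes. An honest tag has $G_{\lambda,\sigma,q}=U$, so its kernel is $K_0+pD$ with $\|D\|_1=2$. By Lemma~\ref{lem:moment}, the $N$ draws in the two processes can be coupled to agree except with probability $2^{-4m}$. Coupling the vaults one after another shows that the laws of a record differ by at most $(W+2)2^{-4m}$.

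\emph{Sampling the shadow process.} At a fresh vault below level $J$, the sign $\sigma$ is uniform and $p\sim\nu_1$ is independent of it, whatever $b$ is. The sampler draws $(\sigma,p)$ in this way and follows rules 1--5. It produces each fork from a new LPN sample by Lemma~\ref{lem:fork}. The secret would be needed only at a vault of level $J$ and in rule 6. The sampler stops and outputs an arbitrary record as soon as one of the following events occurs.
\begin{enumerate}
\item[(i)] There are more than $W$ continue actions. This has probability at most $2^{-4m}$.
\item[(ii)] The episode's initial level is at least $J-W=7m$. This has probability at most $(2/3)^{7m}\le2^{-4m}$.
\item[(iii)] The episode is still waiting at step $2+3m/\Lambda$. This has probability at most $e^{-3m}\le2^{-4m}$.
\item[(iv)] More than $m$ of the first $N$ draws from continue kernels are forks. Each is a fork with conditional probability at most $p_{\max}$, so this has probability at most $(Np_{\max})^m\le2^{-4m}$.
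\end{enumerate}
Suppose none of these occurs. Each continue action raises the level by at most one, so level $J$ is never reached. Each continue action is followed by at most one step at a fork. So the last visit to a waiting state, vault or fork takes place by step $2+3m/\Lambda+2W=H-2$, and rule 6 is never used. At most $m$ LPN samples are needed.

The total error for $n$ records is at most $n^22^{-4m}+n(W+6)2^{-4m}\le n^22^{-3m}$.
\end{proof}

Lemmas~\ref{lem:real}--\ref{lem:simepi} prove Proposition~\ref{prop:sim} in setting (b).

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:finish}

The family consists of all $\cM_{b,\omega}$ with $\omega$ regular. The optimal first action is $b_1$, and the other action loses at least $\Delta\ge4\eps$. So the first action $\hat a$ of a successful algorithm equals $b_1$ with probability at least $3/4$ on every member. Also $V_1^\star(s_1)=\Delta\max\{b_1,0\}$. Comparing an $\eps$-accurate value estimate with $\Delta/2$ therefore gives a guess $\hat a$ with the same guarantee. In either case, for every $b$ and random $\omega$,
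\begin{equation}\label{eq:guess}
\P[\hat a=b_1]\ge\tfrac34-2^{-m}.
\end{equation}

\paragraph{Reduction from LPN.}
If $T>2^m$, test all $2^m$ secrets on $O(m)$ samples. Otherwise the algorithm reads $n\le T\le2^m$ records. Produce them with the sampler and run the algorithm for at most $T$ steps. By Proposition~\ref{prop:sim} and \eqref{eq:guess}, it returns $b_1$ with probability at least $3/4-2^{1-m}\ge2/3$.

Exchanging coordinates $1$ and $i$ of $x$ in every LPN sample exchanges the same coordinates of the secret. So the same procedure guesses $b_i$. A majority vote over $O(\log m)$ independent runs for each $i$ recovers $b$ with probability at least $2/3$. The total time is $T\cdot\poly(m,k)$.

\paragraph{Statistical queries.}
We use the orthogonality argument of \citep{blum94}. Let $P_\emptyset$ be the law of the sampler's output when its $m$ inputs $(x_l,\ell_l)$ are uniform on $\{0,1\}^m\times\{\pm1\}$. Relative to these uniform inputs, $m$ LPN samples have density
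\[
L_b=\prod_{l=1}^m\big(1+\ell_l\,b^{x_l}/2\big).
\]
We have $\E[L_bL_{b'}]=1$ for $b\ne b'$, and $\E L_b^2=(5/4)^m\le2^{m/3}$. So the functions $L_b-1$ are orthogonal. For every query $g$, Bessel's inequality gives
\[
\sum_b\big(\E_{P_b}g-\E_{P_\emptyset}g\big)^2\le2^{m/3}.
\]
Next put $\tilde g=g-\E_{P_b}g$. The function $\tilde g\otimes\tilde g$ of two records is bounded by $4$ and has mean zero under $P_b^{\otimes2}$. Proposition~\ref{prop:sim} with $n=2$ gives
\[
\E_\omega\big(\E_{P_{b,\omega}}g-\E_{P_b}g\big)^2=\E_\omega\E_{P_{b,\omega}^{\otimes2}}[\tilde g\otimes\tilde g]\le32\cdot2^{-3m}.
\]
For uniform $b$, these two bounds imply $\E_{b,\omega}\big(\E_{P_{b,\omega}}g-\E_{P_\emptyset}g\big)^2\le3\cdot2^{-2m/3}$. By Markov's inequality, $\E_{P_\emptyset}g$ is a valid answer at tolerance $2^{-m/6}$, except with probability $3\cdot2^{-m/3}$.

Let the oracle give this answer whenever it is valid. Fix the algorithm's random coins, and consider the run in which all answers come from $P_\emptyset$. Its queries and its output do not depend on $(b,\omega)$. By a union bound over at most $2^{m/6}$ queries, the actual run coincides with it except with probability $3\cdot2^{-m/6}$. Hence $\P[\hat a=b_1]\le\frac12+3\cdot2^{-m/6}<0.6$ for $m\ge30$. This contradicts \eqref{eq:guess}. \qed

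\section{Proof of Results for Linear Programming (Theorem~\ref{thm:LP})}

Assumption~\ref{as:lin} gives $|V_h^\star|\le1$. By Hoeffding's inequality, $Q^\star$ violates a given constraint \eqref{eq:LP} with probability at most $e^{-k\eta^2/2}=\delta/(2nH)$. So $Q^\star\in\cF_\eta$ with probability at least $1-\delta/2$.

Consider the following two functions of a tuple:
\[
f_h(s_h,a_h)\qquad\text{and}\qquad\Big(r_h+\frac1k\sum_{l=1}^kV_{f_{h+1}}(s'_{h,l})-f_h(s_h,a_h)-\eta\Big)_+ .
\]
Both are bounded by $3$ and are $2$-Lipschitz in $(\theta_h,\theta_{h+1})$ for the maximum norm. Apply Hoeffding's inequality on a grid of mesh $1/n$. With probability at least $1-\delta/2$, their empirical means are within $\zeta$ of their expectations for all $h$ and all $f\in\cF$. We work on both events.

Let $f\in\cF_\eta$ and $e_h=(\cT_hf_{h+1}-f_h-\eta)_+$. The second function above vanishes on the data, so Jensen's inequality gives $\E_{\mu_h}e_h\le\zeta$. Since $V_{f_{h+1}}(s')\ge f_{h+1}(s',\pi^\star_{h+1}(s'))$,
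\[
(Q_h^\star-f_h)(s,a)\le\eta+e_h(s,a)+\E\big[(Q_{h+1}^\star-f_{h+1})(s',\pi^\star_{h+1}(s'))\mid s,a\big].
\]
Unrolling this inequality yields
\begin{equation}\label{eq:unroll}
(Q_h^\star-f_h)_+(s,a)\le H\eta+\E_{\pi^\star}\Big[\sum_{t\ge h}e_t(s_t,a_t)\Bigm|s_h=s,\,a_h=a\Big].
\end{equation}
Put $B=H(\eta+C\zeta)$.

1. Apply \eqref{eq:unroll} at $(s_1,\pi_1^\star(s_1))$. Assumption~\ref{as:C} gives $V_{f_1}(s_1)\ge V_1^\star(s_1)-B$ for all $f\in\cF_\eta$. The minimum is at most $V_1^\star(s_1)$, because $Q^\star\in\cF_\eta$.

2. Average \eqref{eq:unroll} over $\mu_h$. Apply Assumption~\ref{as:C} to the policy that follows the behavior policy through step $h$ and $\pi^\star$ afterwards. This gives $\E_{\mu_h}(Q_h^\star-\hat f_h)_+\le B$. Since $Q^\star$ is feasible and $\hat f$ is a minimizer, $\sum_h\E_{\mu_h}(\hat f_h-Q_h^\star)\le2H\zeta$. Using $|t|=t+2(-t)_+$, we get
\[
\sum_h\E_{\mu_h}|\hat f_h-Q_h^\star|\le2H\zeta+2HB\le4HB.
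\]
The optimality gap of $\pi_{\hat f}$ equals $\sum_h\E_{\pi_{\hat f}}\big[Q_h^\star(s_h,\pi_h^\star(s_h))-Q_h^\star(s_h,a_h)\big]$. Because $a_h$ maximizes $\hat f_h(s_h,\cdot)$, the $h$-th term is at most
\[
\E_{\pi_{\hat f}}\Big[|\hat f_h-Q_h^\star|(s_h,\pi_h^\star(s_h))+|\hat f_h-Q_h^\star|(s_h,a_h)\Big]\le2C\,\E_{\mu_h}|\hat f_h-Q_h^\star|.
\]
Summing over $h$ gives $8CHB=8CH^2(\eta+C\zeta)$. \qed

\end{document}
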